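# The Cost of Unbalanced Data in Decentralized Variance-Reduced Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion-AVRG algorithm was recommended in [1] for networks whose agents hold unequal amounts of data, because its competitor, diffusion-SVRG, makes agents wait for the full gradients of their neighbors. The size of this advantage was not quantified. In this work we determine it for every connected graph and every choice of local sample sizes. The time per iteration of diffusion-SVRG lies between $c\Gamma/\log(2\Gamma)$ and $\Gamma N^{o(1)}$, where $N$ is the total number of samples and $\Gamma$ is an explicit index of the graph and the sizes. Two constructions show that neither error factor can be removed. In particular, suppose that $K$ agents hold pairwise different numbers of samples, all at least $K^2$. Then only $O(\log K)$ agents are computing on average, whatever the topology and however small the differences, and the best such sizes keep $(\log K)^{1-o(1)}$ agents busy. We also prove bounds for short runs, show that no step-size compensates for the loss, and determine how much of it survives under other refresh rules.

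**Index Terms:** diffusion strategy, variance reduction, unbalanced data, idle time, lower bounds, SVRG, AVRG, sets of multiples.

## I. Introduction and Motivation

This work examines the running time of variance-reduced learning over a network. Decentralized methods are usually compared by the number of gradients that each node evaluates. That count reflects elapsed time only if the nodes work simultaneously. Methods built on SVRG [2] put this in doubt, since each node must occasionally stop to evaluate the gradients of all its samples. If the nodes stop at different iterations, then each stop holds up the neighbors, and later the neighbors of the neighbors.

Yuan, Ying, Liu and Sayed [1] pointed out this difficulty for nodes that store different numbers of samples. They combined exact diffusion [3] with the amortized estimator AVRG [4], which costs the same at every iteration. They argued that the resulting diffusion-AVRG method should be preferred to diffusion-SVRG, and illustrated the argument with a timing diagram for two nodes.

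We ask how far this comparison can be strengthened. With $K$ nodes, the advantage could be anywhere between a constant and order $K$. One might expect it to be small, because there is no global barrier and distant nodes can stop at the same time. We find that it is often close to the largest possible value. It is governed by how many *different* sample sizes occur near one another, and a difference of one sample is enough.

### A. Problem Formulation

Consider a connected undirected graph with $K\ge2$ nodes. Node $k$ stores $N_k\ge1$ samples $x_{k,n}$, and we call $N_k$ its *size*. Let $N=\sum_kN_k$, $\widehat N=\max_kN_k$ and $q_k=N_k/N$. The nodes seek the minimizer $w^\star$ of

$$J(w)=\sum_{k=1}^Kq_kJ_k(w),\qquad J_k(w)=\frac1{N_k}\sum_{n=1}^{N_k}Q(w;x_{k,n}).$$

The neighborhood $\mathcal N_k$ includes $k$. The combination matrix $A$ is symmetric and doubly stochastic, with positive weights on the edges and none between non-neighbors. We write $\lambda<1$ for its second largest eigenvalue and $\bar A=[\bar a_{\ell k}]$ for the average of $A$ and the identity. The two methods of [1, Algorithms 4 and 5] are listed together below.

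---

**Algorithm 1 (diffusion-SVRG and diffusion-AVRG at node $k$)**

Choose $w_{k,0}$ and set $\psi_{k,0}=w_{k,0}$. For $i=0,1,2,\ldots$:

1. If $N_k$ divides $i$, begin a local epoch. Reshuffle the samples, set $\theta_k=w_{k,i}$, and refresh $g_k$:
   - *SVRG:* compute $g_k=\nabla J_k(\theta_k)$.
   - *AVRG:* let $g_k$ be the average of the gradients $\nabla Q(w_{k,j};x)$ evaluated at the running iterates in step 2 of the preceding local epoch.
2. With the next sample $x$, form
$$\widehat g_{k,i}=\nabla Q(w_{k,i};x)-\nabla Q(\theta_k;x)+g_k .$$
   In its first local epoch, AVRG keeps only the first term.
3. Update
$$\psi_{k,i+1}=w_{k,i}-\mu q_k\widehat g_{k,i},\qquad \phi_{k,i+1}=\psi_{k,i+1}+w_{k,i}-\psi_{k,i},\qquad w_{k,i+1}=\sum_{\ell\in\mathcal N_k}\bar a_{\ell k}\phi_{\ell,i+1}.$$

---

**Assumption 1.** A sample gradient takes one unit of time. All other operations, including communication, are free. A node waits only for the messages that it needs from its neighbors. ∎

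Communication delays would only increase the running time, so the lower bounds below remain valid in their presence.

We call $(k,i)$ a *pause*, of *weight* $N_k$, if node $k$ computes a full gradient at iteration $i$. Let $p_k(i)$ equal $N_k$ at a pause and zero otherwise. The time $T_k(i)$ at which $w_{k,i}$ becomes available obeys

$$T_k(0)=0,\qquad T_k(i+1)=\max_{\ell\in\mathcal N_k}\{T_\ell(i)+2+p_\ell(i)\}.\tag{1}$$

Define the delay after $I$ iterations and the *overhead* by

$$W(I)=\max_kT_k(I)-2I,\qquad \sigma=\lim_{I\to\infty}\frac{W(I)}I.\tag{2}$$

Diffusion-AVRG has no pauses and takes time $2$ per iteration. Diffusion-SVRG pauses whenever $N_k\mid i$ and takes time $2+\sigma$ per iteration, of which each node spends $3$ computing. Hence the idle time per node and iteration is $\sigma-1$, and the average number of nodes at work is $3K/(2+\sigma)$.

### B. Related Work

Many decentralized variance-reduced methods have followed [1]. GT-SVRG [5] uses one epoch length at all nodes. VR-EXTRA and its accelerated version [6] let each node refresh by an independent coin toss, following loopless SVRG [7], and the accelerated version attains optimal gradient and communication counts. DEAREST [8] shares one coin among all nodes. Waiting under neighbor-only synchronization is analyzed in [9] for a method with a random schedule and no full gradients. We know of no earlier estimate for the overhead (2) beyond the trivial bounds $1\le\sigma\le K$.

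Recursions such as (1) are max-plus linear, and their solution by heaviest paths is classical [10]. For independent pauses on a grid, the path problem is a variant of the longest chain among random points [11], [12], where the exponents of Corollary 1(c) also arise. The pauses of diffusion-SVRG, however, are deterministic, and they are correlated through the common divisors of the sizes.

On the complete graph, the problem concerns sets of multiples. The closest result is due to Ford [13, Corollary 2]: the integers with a divisor in $(y,2y]$ have density of order $(\log y)^{-\delta_0}(\log\log y)^{-3/2}$, where $\delta_0=0.086\ldots$. By (3) below, this gives the order of $\sigma$ for the complete graph with sizes $K+1,\ldots,2K$. It does not address arbitrary sizes or other graphs.

### C. Contribution

This paper makes three contributions. First, we characterize the overhead on every graph and for all sizes through a single index $\Gamma$ (Theorem 1). The logarithmic loss in the lower bound has the best possible exponent, and the loss in the upper bound cannot be made polylogarithmic (Theorem 2).

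Second, we connect the overhead to actual runs. It is already present in the first few epochs (Theorem 3). It also carries over to the time needed to reach a given accuracy, where diffusion-AVRG can beat optimally tuned diffusion-SVRG by a factor of order $K/\log^2N$ (Theorem 4). For this purpose we prove linear convergence with unequal sizes, a case not covered by the theorem in [1].

Third, we find the limits of the argument for balanced computation (Theorem 5). Independent coins incur the loss even with equal sizes. Rounding the refresh periods to powers of two reduces the overhead to the number of size scales, and this is optimal among rules that refresh once per local pass.

**Notation.** The graph distance is $\operatorname{dist}(k,\ell)$. Logarithms without a subscript are natural. The letters $c,C$ denote positive constants that may change from line to line and depend only on their subscripts. We write $\asymp$ for equality up to such constants. The letter $p$ without an argument denotes a prime, $\pi(y)$ counts the primes up to $y$, and $\tau(x)$ counts the divisors of $x$. A *dyadic interval* is an interval $[2^s,2^{s+1})$.

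## II. Two Basic Tools

This section prepares two tools. The first converts waiting times into a combinatorial quantity. The second produces many pauses that are well separated in time.

### A. Chains of Pauses

A *chain* is a set of pauses such that any two of them, $(k,i)$ and $(\ell,j)$, satisfy $i\ne j$ and $\operatorname{dist}(k,\ell)\le|i-j|$. The full gradients in a chain must be computed one after another, because each is evaluated at a point that depends on the earlier ones.

**Lemma 1 (Heaviest Chain).** *For any pattern of pauses, $W(I)$ is the largest total weight of a chain within iterations $0,\ldots,I-1$. For diffusion-SVRG the limit in (2) exists.*

*Proof.* Unrolling (1) gives $W(I)=\max\sum_{i<I}p_{k_i}(i)$, taken over walks with $k_{i+1}\in\mathcal N_{k_i}$. The pauses met by a walk form a chain. Every chain is met by some walk, since a walk may stay in place. For diffusion-SVRG the pauses have period $L=\operatorname{lcm}(N_1,\ldots,N_K)$, so $W(jL)$ is subadditive in $j$. Since $W$ is also nondecreasing, the limit exists. ∎

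For a finite set $\mathcal S$ of positive integers, let $F(\mathcal S)$ be the mean value, over the integers $i$, of the largest element of $\mathcal S$ dividing $i$. We count zero when there is no such element. If $\mathcal S$ is the set of sizes, Lemma 1 gives

$$1\le\sigma\le F(\mathcal S)\le|\mathcal S|,\qquad\text{with }\sigma=F(\mathcal S)\text{ on the complete graph.}\tag{3}$$

For two nodes, the sizes $(1000,1000)$ give $\sigma=1$ and the sizes $(1000,2000)$ give $\sigma=3/2$. The nearly equal sizes $(1000,1001)$ give $\sigma=2-1/1001$.

### B. Separated Multiples

We use the following classical estimates [14], valid for $x\ge1$ and $y\ge3$:

$$\tau(x)\le C_\epsilon x^\epsilon,\qquad \pi(y)\asymp\frac y{\log y},\qquad \prod_{p\le y}\Big(1-\frac1p\Big)\asymp\frac1{\log y},\qquad \sum_{p\le y}\frac1p\le\log\log y+C.\tag{4}$$

Comparison with the first $s$ primes shows that any set $\mathcal P$ of at most $s$ primes, with $s\ge1$, satisfies

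$$\prod_{p\in\mathcal P}\Big(1-\frac1p\Big)\ge\frac c{\log(2s)}.\tag{5}$$

**Lemma 2 (Separated Multiples).** *Let $m,r\ge1$ be integers. Let $\mathcal S$ consist of $m$ integers, each at least $4mr$, with least common multiple $L$. Then there is a function $\chi:\mathbb Z\to\mathcal S\cup\{0\}$ of period $L^2$ such that:*

1. *$\chi(i)$ divides $i$ whenever $\chi(i)\ne0$;*
2. *any two points of the support of $\chi$ are more than $r$ apart;*
3. *the mean value of $\chi$ is at least $cm/\log(2m)$.*

*Proof.* See Appendix A. ∎

## III. Idle Time over General Topologies

Call a set of $m$ nodes *admissible* if there is an integer $r\ge1$ such that:

- the nodes have pairwise different sizes;
- any two of them are within distance $r$;
- each of their sizes is at least $mr$.

The *serialization index* $\Gamma$ is the largest cardinality of an admissible set. Single nodes are admissible, so $\Gamma\ge1$. An admissible set pauses at most once every $r$ iterations on average, which leaves time for each delay to reach the next pausing node. The index makes no reference to the factorizations of the sizes.

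**Theorem 1 (Overhead of Diffusion-SVRG).** *Under Assumption 1, for every connected graph, all sizes and every $\epsilon>0$,*

$$\frac{c\,\Gamma}{\log(2\Gamma)}\le\sigma\le C_\epsilon N^\epsilon\,\Gamma.\tag{6}$$

The full proof appears in Appendix A. Its main steps are as follows.

**Sketch of the Proof.** The lower bound applies Lemma 2 to an admissible set. The obstacle in that lemma is that sizes with a large common divisor often pause together. We discard some pauses by a sieve that uses one prime for each pair of sizes. This removes all exact coincidences, does not raise the relative frequency of near coincidences, and costs one logarithm.

For the upper bound, consider a chain inside a short window of iterations. A divisor longer than the window has at most one multiple in it, and an integer has few divisors. A long chain must therefore contain several sizes that share only small divisors. Such sizes pause almost independently, and they are unlikely all to pause in one window. ∎

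**Corollary 1 (Different Sizes).** *Suppose the $K$ sizes are pairwise different.*

*(a) If the graph is complete, or if every size is at least $K$ times the diameter, then $cK/\log K\le\sigma\le K$. On average, at most $C\log K$ nodes are at work.*

*(b) On every connected graph, $\sigma\ge c\sqrt K/\log K$.*

*(c) On a cubic grid of fixed dimension $d$, with sizes in $[n,2n)$ placed in any order,*

$$\sigma=\min\{K,\;n^{d/(d+1)}\}\cdot n^{o(1)}\qquad(n\to\infty).$$

*Proof.* See Appendix A. ∎

Taking $d=1$ and $n=K$ in part (c) shows that the exponent $1/2$ in part (b) is optimal. A sparse topology can therefore reduce the overhead to about $\sqrt K$, but no further. By part (a), it changes the overhead by at most a logarithmic factor once the sizes exceed $K^2$.

The two error factors in (6) reflect real arithmetic effects, as the next result shows.

**Theorem 2 (Tightness).**

*(a) For every $\epsilon>0$ and all sufficiently large $K$, there are $K$ pairwise different sizes, each at least $K^2$, such that on every connected graph*

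$$\Gamma=K\qquad\text{and}\qquad\sigma\le\frac K{(\log K)^{1-\epsilon}}.$$

*(b) There are ring networks, with $N$ arbitrarily large and with some sizes repeated, for which*

$$\sigma\ge\Gamma\exp\Big(\frac{c\log N}{\log\log N}\Big).$$

*Proof.* See Appendix B. ∎

Together, Corollary 1(a) and Theorem 2(a) give

$$\min_{|\mathcal S|=K}F(\mathcal S)=\frac K{(\log K)^{1+o(1)}}.$$

The sizes $K+1,\ldots,2K$ are thus far from the best choice, since by Ford's theorem they save only $(\log K)^{\delta_0+o(1)}$.

## IV. Idle Time over Short Runs

The limit (2) averages over a period that may be much longer than any actual run. We now consider sizes in $[n,2n)$ and a run of $I=2nt$ iterations, in which every node completes between $t$ and $2t$ epochs. Counting all pauses gives $W(I)\le2KI$.

**Theorem 3 (Short Runs).** *Fix $m$ nodes within distance $r\ge1$ of one another. Let $I=2nt$, where $n$ and $t$ are positive integers.*

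*(a) If their sizes are any pairwise different integers in $[n,2n)$ and $t\ge2$, then*

$$\frac{W(I)}I\ge\frac{c\,m}{r\,\log t\,\log(mt)}.$$

*(b) If their sizes are independent and uniform on the integers in $[n,2n)$, with $t\le n$ and $n\ge12m(r+\log t)$, then*

$$\frac{\mathbb E\,W(I)}I\ge\frac m4 .$$

*Proof.* See Appendix C. ∎

On graphs of logarithmic diameter, part (a) gives an overhead of $K$ up to logarithmic factors from $t=2$ onward. For large random sizes, part (b) gives the exact order $K$ on every connected graph from $t=1$ onward.

## V. Comparison with Diffusion-AVRG

A slower iteration would matter little if diffusion-SVRG needed far fewer iterations. The next result excludes this in the worst case.

**Theorem 4 (Time to Accuracy).**

*(a) Suppose the losses are defined on a Hilbert space and have $\delta$-Lipschitz gradients, and $J$ is $\nu$-strongly convex. There is an absolute constant $C_0$ with the following property. If $\widehat N\ge C_0K^2/(1-\lambda)^4$ and $\mu=K/(40\delta\widehat N)$, then both methods in Algorithm 1 satisfy, for every sequence of permutations,*

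$$\|w_{k,i}-w^\star\|^2\le D\Big(1-\frac{\nu}{40\delta\widehat N}\Big)^i,$$

*where $D$ does not depend on $i$.*

*(b) For every network with $\widehat N\ge2$, there are quadratic losses on $\ell_2$, with $\nu=1$, $\delta=3$ and $w^\star\ne0$, on which diffusion-SVRG started at zero satisfies*

$$\|w_{k,i}-w^\star\|\ge(N+2)^{-3\lceil i/\widehat N\rceil}\|w^\star\|$$

*for every step-size and every sequence of permutations.*

*Proof.* See Appendix D. ∎

Consider the instance of part (b) on a network that satisfies the condition of part (a). As the target error $\varepsilon$ tends to zero, the two running times obey

$$T_{\rm AVRG}\le(480+o(1))\,\widehat N\log\frac1\varepsilon,\qquad T_{\rm SVRG}\ge\frac{2+\sigma-o(1)}{3\log(N+2)}\,\widehat N\log\frac1\varepsilon .$$

Their ratio is at least $c\sigma/\log N$, which is at least $cK/\log^2N$ in the setting of Corollary 1(a). Conversely, part (a) gives the two methods the same iteration bound, so their time guarantees differ by the factor $1+\sigma/2\le1+K/2$.

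## VI. Diffusion-SVRG with Other Refresh Rules

The full gradients need not be tied to the local epochs, and (1) applies to any pattern of pauses. Let $\Gamma_0$ be defined like $\Gamma$, but without requiring the sizes to differ. Let $\Lambda$ be the number of dyadic intervals that contain a size.

**Theorem 5 (Other Refresh Rules).**

*(a) If node $k$ pauses with probability $1/N_k$, independently across nodes and iterations, then*

$$\frac{\mathbb E\,W(I)}I\ge\frac{\Gamma_0}8\quad\text{for all }I\ge1,\qquad\limsup_{I\to\infty}\frac{\mathbb E\,W(I)}I\le C\,\Gamma_0\log^2N .$$

*(b) Let $\beta\ge1$ be an integer, and suppose every size is at least twice the diameter. If each node $k$ pauses at least once in every $\beta N_k$ consecutive iterations, then*

$$\liminf_{I\to\infty}\frac{W(I)}I\ge\frac\Lambda{9\beta}.$$

*Pausing at the multiples of $\beta\,2^{\lfloor\log_2N_k\rfloor}$ meets this requirement and has overhead at most $2\Lambda/\beta$.*

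*Proof.* See Appendix E. ∎

Part (a) shows that independent coins, the type of rule used in [6], give an overhead of order $K$ even for equal sizes, once these are at least $K$ times the diameter. The gradient counts of such methods are unaffected, but they no longer measure elapsed time.

Part (b) limits the case for balanced computation. A node can round its own period without knowing any other size, and this reduces the overhead to order $\Lambda\le1+\log_2\widehat N$. No rule that refreshes once per local pass does better in order, even with central planning. If the nodes can agree on the common period $\widehat N$, and small nodes may refresh less often, then the overhead is $1$.

## VII. Conclusion

This paper quantified the advantage of diffusion-AVRG over diffusion-SVRG on unbalanced data. Per iteration, the advantage equals the serialization index up to error factors that cannot be removed. For large, pairwise different sample sizes it is nearly the number of nodes. It falls to the number of size scales when the refresh periods are rounded. Two questions remain open: the $o(1)$ term in the minimum of $F$, and a matching characterization of short runs for arbitrary sizes on graphs of large diameter.

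## Appendix A: Proof of Theorem 1

### A. Proof of Lemma 2

The sieve below is in the spirit of Duffin and Schaeffer [15], who restricted attention to reduced fractions in order to control overlaps.

For each pair $a<b$ in $\mathcal S$, the integer $b/\gcd(a,b)$ exceeds one. Choose one of its prime factors, and let $\mathcal P$ be the set of chosen primes. Since $|\mathcal P|\le m^2$, estimate (5) gives

$$\Pi:=\prod_{p\in\mathcal P}(1-1/p)\ge\frac c{\log(2m)}.$$

Call $ja$ a *retained multiple of $a$* if no prime of $\mathcal P$ divides $j$. These multiples have density $\Pi/a$. They have period $L^2$, because every prime of $\mathcal P$ divides $L$.

Retained multiples of different elements never coincide. Indeed, if $ja=j'b$ with $a<b$, then $b/\gcd(a,b)$ divides $j$, and so does a prime of $\mathcal P$.

Next fix $a\ne b$ in $\mathcal S$, put $g=\gcd(a,b)$, and let $u\ne0$. The equation $j'b-ja=u$ has solutions only if $g\mid u$. In that case they are

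$$j=j_0+(b/g)s,\qquad j'=j_0'+(a/g)s,\qquad s\in\mathbb Z,$$

so $ja$ runs through a progression of density $g/(ab)$. The integers $a/g$ and $b/g$ are coprime. Hence, for each $p\in\mathcal P$, at least one of them is invertible modulo $p$, and the requirement $p\nmid jj'$ excludes at least one class of $s$ modulo $p$. By the Chinese remainder theorem, the values $ja$ for which both multiples are retained have density at most $\Pi g/(ab)$.

There are at most $2r/g$ nonzero multiples $u$ of $g$ with $|u|\le r$. The retained multiples of $a$ that lie within $r$ of a retained multiple of another element therefore have density at most

$$\sum_{b\ne a}\frac{2r\Pi}{ab}\le\frac\Pi a\cdot\frac{2rm}{4mr}=\frac\Pi{2a}.$$

Delete all of these, simultaneously for every $a$. Set $\chi(i)=a$ at the surviving multiples of $a$, and $\chi(i)=0$ elsewhere. Distinct multiples of the same $a$ differ by at least $a>r$, so the first two properties hold. Each $a$ contributes at least $\Pi/2$ to the mean of $\chi$, which gives the third. ∎

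### B. Lower Bound

If $\Gamma<4$, use $\sigma\ge1$. Otherwise take a largest admissible set, with parameter $r$, and keep $m=\lfloor\Gamma/4\rfloor$ of its nodes. Their sizes are at least $\Gamma r\ge4mr$, so Lemma 2 applies.

For each $i\ge0$ with $\chi(i)\ne0$, the kept node of size $\chi(i)$ pauses at iteration $i$. These pauses are more than $r$ iterations apart, and their nodes are within distance $r$. They form a chain, and Lemma 1 gives $\sigma\ge cm/\log(2m)$. ∎

### C. Upper Bound

Group the nodes by the dyadic interval that contains their size. There are at most $1+\log_2N$ groups. Fix one, with sizes in $[n,2n)$. We bound the weight per iteration that it can contribute to a chain. Put

$$H=N^\epsilon,\qquad R=\Big\lfloor\frac n{4H\Gamma}\Big\rfloor,\qquad h=\lceil2/\epsilon\rceil,\qquad\Delta=\max_{x\le N^h}\tau(x).$$

The first estimate in (4), with exponent $\epsilon/h$, gives $\Delta\le C_\epsilon N^\epsilon$.

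A chain has at most one pause per iteration. If $R=0$, the group therefore contributes at most $2n\le8H\Gamma$. Assume from now on that $R\ge1$, so that $R\ge n/(8H\Gamma)$.

*Step 1: sizes in a ball.* A ball of radius $R$ contains at most $\Gamma$ different sizes from the group. Otherwise there would be $\Gamma+1$ nodes with different sizes within distance $2R$ of one another. They would be admissible, because $2R(\Gamma+1)\le4R\Gamma\le n$.

*Step 2: windows.* Extend the pauses periodically to all integers. Let $X(z)$ be the largest number of pauses of the group in a chain within $[z,z+R)$. Let $Z$ be uniform modulo $\operatorname{lcm}(N_1,\ldots,N_K)$. Each pause lies in exactly $R$ windows and weighs less than $2n$. The long-run contribution of the group is thus at most

$$\frac{2n}R\,\mathbb EX(Z)\le16H\Gamma\,\mathbb EX(Z).\tag{7}$$

*Step 3: extracting sizes with small common divisors.* Suppose a chain in one window has more than $\Delta$ pauses of the group. We claim that it contains pauses with sizes $a_1,\ldots,a_h$ such that

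$$\gcd(a_j,L_{j-1})\le R\quad(1\le j\le h),\qquad\text{where }L_0=1,\ L_j=\operatorname{lcm}(a_1,\ldots,a_j).\tag{8}$$

Assume that $a_1,\ldots,a_{j-1}$ have been chosen. If a pause $(\ell,i)$ of the chain has $\gcd(N_\ell,L_{j-1})>R$, then $i$ is a multiple of a divisor of $L_{j-1}$ that exceeds $R$. Each such divisor has at most one multiple in the window, and the pauses of a chain occur at different iterations. Hence at most $\tau(L_{j-1})\le\Delta$ pauses are of this kind. Any other pause supplies $a_j$, which proves the claim.

All nodes of the chain lie within distance $R$ of any one of them. By Step 1, the tuple $(a_1,\ldots,a_h)$ belongs to a list of at most $K\Gamma^h$ tuples that does not depend on the window.

*Step 4: the probability of one tuple.* Fix a tuple that satisfies (8). Let $E_j$ be the event that $a_j$ has a multiple in $[Z,Z+R)$. The events $E_1,\ldots,E_{j-1}$ are determined by $Z\bmod L_{j-1}$. Given this residue, $Z\bmod a_j$ is uniform over $a_j/g$ residues spaced $g=\gcd(a_j,L_{j-1})\le R$ apart.

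The event $E_j$ consists of $R$ consecutive residues modulo $a_j$, so it contains at most $\lceil R/g\rceil\le2R/g$ of the possible values. Its conditional probability is therefore at most $2R/n$. Multiplying over $j$ and summing over the tuples gives

$$\mathbb P\big(X(Z)>\Delta\big)\le K\Big(\frac{2R\Gamma}n\Big)^h\le KH^{-h}\le\frac1N .$$

Since $X\le R\le N$, we obtain $\mathbb EX(Z)\le\Delta+1$. Summing (7) over the groups yields

$$\sigma\le16H\Gamma(\Delta+1)(1+\log_2N)\le C_\epsilon N^{3\epsilon}\Gamma .$$

Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎

### D. Proof of Corollary 1

By (3) and (6), it suffices to estimate $\Gamma$.

(a) On the complete graph, the $\lceil K/2\rceil$ nodes of largest size are admissible with $r=1$. Under the second condition, the set of all nodes is admissible.

(b) We may assume $r:=\lfloor\sqrt K\rfloor\ge2$. A traversal of a spanning tree is a walk with at most $2K$ terms that visits every node. Cut it into at most $3K/r$ pieces of at most $r$ terms each. At least $K/2$ nodes have size at least $K/2$, so some piece contains $m=\lceil r/6\rceil$ of them. Since $mr\le r^2/2\le K/2$, these nodes are admissible.

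(c) An admissible set satisfies $m\le(3r)^d$ and $mr\le2n$, so $m^{1+1/d}\le6n$. Conversely, a subcube with $j^d$ nodes is admissible whenever $dj^{d+1}\le n$. Thus $\Gamma\asymp_d\min\{K,n^{d/(d+1)}\}$. Finally, different sizes force $K\le n$, so $N\le2n^2$. ∎

## Appendix B: Proof of Theorem 2

### A. Sizes that Pause Together

We use integers with a prescribed number of prime factors. Such integers are a known source of large common divisors; see, for example, [16].

Fix an integer $h\ge1$ with $1/(h+1)<\epsilon$. For large $K$, put

$$x=\Big(\tfrac14\log K\Big)^{h/(h+1)},\qquad v=\lceil x^{1/h}\rceil .$$

Let $\mathcal B$ be the set of products of $v$ different primes not exceeding $e^x$. It is nonempty, and its elements are at most $e^{vx}\le\sqrt K$. Write $\mathcal B_s=\mathcal B\cap[2^s,2^{s+1})$. At most $2vx$ of these sets are nonempty.

Let $Z$ be uniform modulo the product of the primes up to $e^x$. Let $V$ count the elements of $\mathcal B$ that divide $Z$, and let $U$ count the sets $\mathcal B_s$ that contain such an element. Then $U\le\min\{V,2vx\}$ and

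$$\mathbb EU=\sum_{b\in\mathcal B}\frac1b\;\mathbb E\Big[\frac UV\;\Big|\;b\text{ divides }Z\Big].\tag{9}$$

Condition on $b$ dividing $Z$. The other primes $p\le e^x$ divide $Z$ independently, with probabilities $1/p$. If $Y$ of them do, then $V=\binom{v+Y}{Y}$. When $Y>2h$, we have

$$V\ge\frac{v^{2h+1}}{(2h+1)!}\ge\frac{vx^2}{(2h+1)!},\qquad\text{so that}\qquad\frac UV\le\frac{C_h}x .$$

By (4) and (5), the remaining case has conditional probability

$$\mathbb P(Y\le2h)\le\prod_{p\le e^x,\;p\nmid b}\Big(1-\frac1p\Big)\sum_{j=0}^{2h}\Big(\sum_{p\le e^x}\frac1{p-1}\Big)^j\le C_h\frac{\log(2v)}x(\log x)^{2h}.$$

Every conditional expectation in (9) is therefore at most $\eta:=C_h(\log x)^{2h+1}/x$. In other words,

$$\sum_s\mathbb P(\text{some element of }\mathcal B_s\text{ divides }Z)\le\eta\sum_s\sum_{b\in\mathcal B_s}\frac1b .$$

For at least one nonempty $\mathcal B_s$, the probability on the left is at most $\eta|\mathcal B_s|2^{-s}$. For this set, $F(\mathcal B_s)\le2\eta|\mathcal B_s|$.

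The function $F$ is subadditive under unions and equals one on singletons. It is also unchanged when all elements are multiplied by the same positive integer. Take the union of $\lfloor K/|\mathcal B_s|\rfloor$ of the disjoint sets $2^j\mathcal B_s$. Add fewer than $\sqrt K$ other integers to reach exactly $K$ elements, and multiply everything by $K^2$. For large $K$, the resulting set $\mathcal S$ satisfies

$$F(\mathcal S)\le2\eta K+\sqrt K\le\frac K{(\log K)^{1-\epsilon}}.$$

Its elements are at least $K^2$, so $\Gamma=K$ on every connected graph. Part (a) now follows from (3). ∎

### B. A Delay that Travels around a Ring

Let $P$ be the product of the first $v$ primes, with $v$ large. By (4), $\log P\le Cv\log v$. Some dyadic interval $[n,2n)$ contains $m_0\ge2^v/(1+\log_2P)$ divisors of $P$. Let $\mathcal S$ consist of $m=\lfloor m_0/4\rfloor$ of them.

Since $m_0\le n$, the integer $s=\lfloor n/(4m)\rfloor$ is positive, and hence $s\ge n/(8m)$. Apply Lemma 2 to $\mathcal S$ with separation $s$. The resulting function $\chi$ has period $P^2$.

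Form a ring on the residues modulo $P^2$, and give node $k$ the size $\max\{1,\chi(k)\}$. The walk that visits node $i\bmod P^2$ at iteration $i$ collects weight at least $\chi(i)$ at that iteration. Therefore $\sigma\ge cm/\log(2m)$.

We next bound $\Gamma$. If $\Gamma\ge2$, a largest admissible set contains no node of size one, so its nodes are more than $s$ apart. If its parameter is $r$, it lies in a ball of radius $r$. Thus $\Gamma-1\le2r/s$. Since also $\Gamma r\le2n$,

$$\frac{\Gamma^2}2\le\Gamma(\Gamma-1)\le\frac{4n}s\le32m .$$

In all cases $\Gamma\le8\sqrt m$, and so $\sigma/\Gamma\ge c\sqrt m/\log(2m)\ge e^{cv}$ for large $v$. Finally, $P^2\le N\le P^3$ gives $v\ge c\log N/\log\log N$. This proves part (b). ∎

## Appendix C: Proof of Theorem 3

(a) We use a weak form of the edge-isoperimetric inequality (compare [17]): any $v$ points of an integer lattice span at most $v\log_2v$ unit edges. To prove it by induction, split the points by a hyperplane orthogonal to an axis into nonempty parts of sizes $v_1\le v_2$. The crossing edges form a matching, so the total number of edges is at most

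$$v_1\log_2v_1+v_2\log_2v_2+v_1\le v\log_2v .$$

Let $\mathcal S$ be the set of the $m$ sizes, and let $\mathcal M=\{ap:a\in\mathcal S,\ p\le t\}$. Then $m\le|\mathcal M|\le mt$. Identify each integer with its vector of prime exponents. The pairs $\{a,ap\}$ are $m\pi(t)$ different unit edges on $\mathcal S\cup\mathcal M$, which has at most $2|\mathcal M|$ points. Hence

$$|\mathcal M|\ge\frac{m\,\pi(t)}{2\log_2(2mt)}.$$

Every $i\in\mathcal M$ is less than $I$, and one of the $m$ nodes pauses at $i$. Choose one such pause for each $i$, and keep those whose index lies in the most frequent residue class modulo $r$. They form a chain, so $W(I)\ge n|\mathcal M|/r$. The estimate for $\pi(t)$ in (4) completes the proof. ∎

(b) Consider the $mt$ pauses $(k,jN_k)$ with $1\le j\le t$. Say that two of them *conflict* if they belong to different nodes and are at most $r$ iterations apart.

Fix nodes $k\ne\ell$ and integers $1\le j'\le j\le t$, and put $g=\gcd(j,j')$. The equation $ja-j'b=u$ requires $g\mid u$. It then confines $b$ to one class modulo $j/g$, and $b$ determines $a$. It therefore has at most $ng/j+1\le2ng/j$ solutions in $[n,2n)^2$. Summing over the at most $1+2r/g$ relevant values of $u$ gives

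$$\mathbb P\big(|jN_k-j'N_\ell|\le r\big)\le\frac{2(g+2r)}{nj}.$$

Now $\sum_{j'\le j}\gcd(j,j')\le j\tau(j)$ and $\sum_{j\le t}\tau(j)\le t(1+\log t)$. Summing over ordered pairs of nodes, the expected number of conflicts is at most

$$\frac{2m^2t\,(1+\log t+2r)}n\le\frac{6m^2t\,(r+\log t)}n\le\frac{mt}2 .$$

Delete one pause from each conflict. What remains is a chain, and its expected weight is at least $nmt/2=mI/4$. ∎

## Appendix D: Proof of Theorem 4

### A. Linear Convergence with Unequal Sizes

We use a small-gain argument, as in [18]. For a single agent, a rate of the same order appears in [19].

Write $n=\widehat N$, $\alpha=\mu/K=1/(40\delta n)$ and $\rho=1-\alpha\nu$. Let $\bar w_i$ be the network average of the iterates, and define

$$e_i=\max_k\|\widehat g_{k,i}-\nabla J_k(\bar w_i)\|,\qquad u_i=\|\bar w_{i+1}-\bar w_i\|,\qquad v_i=\max_k\|w_{k,i}-\bar w_i\|.$$

For a scalar sequence $x$, let $[x]=\sum_{i<I}\rho^{-i}x_i^2$. The letter $D$ denotes finite quantities that do not depend on $I$.

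*Network average.* Since $\psi_{k,0}=w_{k,0}$ and $\bar A$ is doubly stochastic,

$$\bar w_{i+1}=\bar w_i-\alpha\sum_kq_k\widehat g_{k,i}.$$

The sum differs from $\nabla J(\bar w_i)$ by at most $e_i$ in norm. Put $f_i=J(\bar w_i)-J(w^\star)$. Smoothness, the inequality $\|\nabla J(\bar w_i)\|^2\ge2\nu f_i$, and $\alpha\delta\le1/2$ give

$$f_{i+1}\le f_i-\frac\alpha2\|\nabla J(\bar w_i)\|^2-\Big(\frac1{2\alpha}-\frac\delta2\Big)u_i^2+\frac\alpha2e_i^2\le\rho f_i-\frac{u_i^2}{4\alpha}+\frac\alpha2e_i^2 .$$

Multiplying by $\rho^{-i}$ and summing yields

$$4\alpha\rho^{1-I}f_I+[u]\le2\alpha^2[e]+D.\tag{10}$$

*Disagreement.* Stack the iterates into $\mathbf w_i$ and the vectors $q_k\widehat g_{k,i}$ into $\mathbf g_i$. For $i\ge1$,

$$\mathbf w_{i+1}=\bar A\big(2\mathbf w_i-\mathbf w_{i-1}-\mu(\mathbf g_i-\mathbf g_{i-1})\big),$$

where $\bar A$ acts blockwise. Since $\sum_kq_k^2\le1$, we have $\|\mathbf g_i-\mathbf g_{i-1}\|\le e_i+e_{i-1}+\delta u_{i-1}$.

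Let $\gamma=(1-\lambda)/2$. On the orthogonal complement of the consensus space, the eigenvalues $\xi$ of $\bar A$ lie in $[0,1-\gamma]$. Both roots of $z^2-2\xi z+\xi$ have modulus $\sqrt\xi$. The $j$th term of the impulse response on that complement therefore has norm at most $(j+1)(1-\gamma)^{j/2}$.

For $C_0$ large, $\rho\ge1-\gamma/2$, and hence

$$\sum_{j\ge0}(j+1)\Big(\frac{1-\gamma}\rho\Big)^{j/2}\le\frac{16}{\gamma^2}.$$

Young's convolution inequality, followed by (10) and the condition on $n$, gives

$$[v]\le CK^2\alpha^2\gamma^{-4}\big([e]+\delta^2[u]\big)+D\le n\alpha^2[e]+D.\tag{11}$$

*Gradient error.* Let $i\ge2n$. In both methods, every gradient in $\widehat g_{k,i}$ is evaluated at some $w_{k,j}$ with $i-2n\le j\le i$, and $g_k$ uses each local sample once. Replacing all these points by $\bar w_i$ would give exactly $\nabla J_k(\bar w_i)$. Therefore

$$e_i\le3\delta\Big(\max_{i-2n\le j\le i}v_j+\sum_{j=i-2n}^{i-1}u_j\Big),\qquad\text{so}\qquad e_i^2\le18\delta^2\sum_{j=i-2n}^{i}\big(v_j^2+2nu_j^2\big).$$

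Each $j$ occurs in at most $3n$ of these sums, and $\rho^{-2n}\le2$. The terms with $i<2n$ are absorbed into $D$. Using (10) and (11),

$$[e]\le108\delta^2\big(n[v]+2n^2[u]\big)+D\le540(\alpha\delta n)^2[e]+D\le\tfrac12[e]+D .$$

Thus $[e]\le D$ for every $I$. By (10) and (11), both $f_i$ and $v_i^2$ are at most $D\rho^i$. Strong convexity completes the proof of part (a). ∎

### B. A Hard Instance

We split Nesterov's tridiagonal quadratic [20] between two samples, a standard device in finite-sum lower bounds [21]. Write $w=(w(1),w(2),\ldots)$, with the convention $w(0)=1$. Two samples at a node of size $\widehat N$ have the losses

$$\frac12\|w\|^2+\frac12\sum_{j\ge1,\ j\text{ odd}}\big(w(j)-w(j-1)\big)^2,\qquad\frac12\|w\|^2+\frac12\sum_{j\ge2,\ j\text{ even}}\big(w(j)-w(j-1)\big)^2 .$$

All other losses equal $\frac12\|w\|^2$. Every Hessian has its spectrum in $[1,3]$. The optimality condition is $(N+2)w(j)=w(j-1)+w(j+1)$. Hence $w^\star(j)=\zeta^j$, where $\zeta\in(0,1)$ solves $\zeta+1/\zeta=N+2$. In particular, $\zeta\ge1/(N+2)$.

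Suppose that all vectors stored in the network at the start of an iteration are supported on the first $s$ coordinates. This remains true after the iteration unless one of the two special samples is evaluated. In that case it holds with $s+1$.

The special samples are evaluated in at most three iterations of each local epoch of their node: at the refresh and at their two turns in the permutation. Thus $w_{k,i}$ is supported on the first $s=3\lceil i/\widehat N\rceil$ coordinates, and $\|w_{k,i}-w^\star\|\ge\zeta^s\|w^\star\|$. ∎

## Appendix E: Proof of Theorem 5

(a) For the lower bound, take $m=\lceil\Gamma_0/4\rceil$ nodes from a set that attains $\Gamma_0$, with parameter $r$. Their sizes are at least $\Gamma_0r$. Keep a pause of one of these nodes if none of the other $m-1$ pauses within $r-1$ iterations of it. By independence and a union bound, a given pause is kept with probability at least

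$$1-\frac{2r(m-1)}{\Gamma_0r}\ge\frac12 .$$

The kept pauses form a chain. Each node has expected pause weight one per iteration, so $\mathbb EW(I)\ge mI/2$.

For the upper bound, fix a dyadic group $[n,2n)$ and put $R=\lfloor n/(4\Gamma_0)\rfloor$. If $R=0$, the group contributes at most $8\Gamma_0$ per iteration. Otherwise, the argument of Step 1 in Appendix A shows that a ball of radius $R$ contains at most $\Gamma_0$ nodes of the group.

Fix a window of $R$ iterations, and let $B_k$ count the pauses of the group in this window and in the ball around $k$. This is a sum of independent Bernoulli variables with total mean at most $1/4$. Therefore

$$\mathbb E\max_kB_k\le\log\sum_k\mathbb Ee^{B_k}\le1+\log K .$$

A chain has at most $\max_kB_k$ pauses of the group in the window. The expected long-run contribution of the group is thus at most $(2n/R)(1+\log K)\le16\Gamma_0(1+\log K)$. Summing over the groups proves the claim. ∎

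(b) Let $r$ be the diameter. Pick one node from every third occupied dyadic interval. This gives at least $\Lambda/3$ nodes, whose sizes differ pairwise by factors greater than $4$.

For the chosen node of size $a$, select one pause in each block $[2j\beta a,(2j+1)\beta a)$. These pauses have density $1/(2\beta a)$ and are more than $\beta a\ge2r$ apart. Delete a selected pause if a selected pause of a larger node lies within $r$ iterations of it. Each selected pause deletes at most one pause of each smaller node. The survivors at the node of size $a$ therefore have lower density at least

$$\frac1{2\beta a}\Big(1-\frac14-\frac1{16}-\cdots\Big)=\frac1{3\beta a}.$$

The survivors of all chosen nodes form a chain, and each node contributes weight at least $1/(3\beta)$ per iteration. This proves the lower bound.

For the upper bound we borrow the power-of-two rounding used in inventory scheduling [22]. Under the stated rule, all nodes with sizes in $[2^s,2^{s+1})$ pause together, once every $\beta2^s$ iterations. A chain takes at most one of these simultaneous pauses, of weight less than $2^{s+1}$. Each occupied interval thus contributes at most $2/\beta$. ∎
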